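\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=80pt]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{\textbf{The Core of a Finite Economy with a Social Division of Labour: How Many Professions Are Needed?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a continuum economy with increasing returns to specialisation, a coalition loses nothing if each member has to produce a single good. This is the basis of Gilles's Structured Core equivalence theorem. We measure how far it fails among $n$ consumer-producers with concave utility functions that vanish at zero.

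If agents may use plans that are not fully specialised, two commodities suffice to generate every nonnegative superadditive game. Under home production, that is, without traded inputs, $2n$ commodities generate every positive superadditive game. If agents must also specialise fully, then $n(n+1)/2$ commodities suffice, and our main theorem shows that an explicit game requires $cn^2/(\log n)^5$ of them. So the exponent for fully specialised home production is two, whereas Hart showed that $n-1$ commodities generate every market game. Even with traded inputs, and with games identified up to strategic equivalence, full specialisation requires $(1-o(1))\,n/\log_2 n$ commodities.

We also characterise the families of coalitions that can block a feasible allocation. Closure under disjoint unions is the only restriction, already with two commodities.
\end{abstract}

\begin{description}
\item[Keywords:] Consumer-producer; Full specialisation; Structured Core; Market games; Number of commodities.
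\item[JEL classification:] C71, D51
\end{description}

\section{Specialisation in a finite population}

\citet{Smith1776} observed that the number of distinct trades in a society depends on its size. The general equilibrium theory of the division of labour describes each member of such a society as a \emph{consumer-producer}, who has both preferences and a production set of her own \citep{YangNg1993,SunYangZhou2004,Gilles2019}. With $\ell$ commodities there are $\ell$ professions. The hypothesis of \emph{Increasing Returns to Specialisation} (IRSpec) says that anything an agent can produce is dominated by an average of what she would produce in these professions.

\citet{Gilles2018} studies the Core of such an economy with a continuum of agents and strictly monotone preferences. He extends the theorems of \citet{Schmeidler1972} and \citet{Vind1972} on the size of blocking coalitions, and the equivalence theorem of \citet{Aumann1964}. He then introduces the \emph{Structured Core}, in which only coalitions of fully specialised agents may block. His Theorem 4.3 states that it equals the Core under IRSpec. The reason is that an atomless coalition can realise an average of professions by dividing its members among them. The same $\ell$ professions thus reproduce the possibilities of every coalition.

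This paper asks how much of that conclusion can be kept when there are $n$ agents. A single agent cannot be divided, so it fails if the economy is held fixed. But one may hope to restore it by describing the economy differently, with a longer list of professions and with new preferences and technologies. We show that this is possible for the natural class of positive games, and that the list must be much longer.

We record the possibilities of the coalitions in two superadditive games. The \emph{game} of an economy gives the largest total utility each coalition can attain. Its \emph{structured game} gives the same quantity when the producing members must specialise fully. Utility functions are concave and vanish at zero throughout. \emph{Home production} means that no traded inputs are used. A game is \emph{positive} if every single agent has positive worth. Our results are as follows.
\begin{enumerate}
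\item Every nonnegative superadditive game is the game of an economy with two commodities. Up to strategic equivalence, home production is enough for this (Theorem \ref{thm:two}). It follows that any family of coalitions that is closed under disjoint unions is exactly the family that blocks some feasible allocation (Corollary \ref{cor:block}).

\item Under home production, every positive superadditive game is the game of an economy with $2n$ commodities, and the structured game of one with $n(n+1)/2$ commodities. With $n(n+5)/2$ commodities both games can be prescribed at once, provided that the structured game is the smaller (Theorem \ref{thm:upper}).

\item \emph{Main theorem.} An explicit positive superadditive game is not the structured game of any home production economy with fewer than $cn^2/(\log n)^5$ commodities (Theorem \ref{thm:main}). The construction with $n(n+1)/2$ commodities is therefore optimal up to a power of $\log n$.

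\item If traded inputs are allowed and only strategic equivalence is demanded, some game still needs $\lfloor n/\lceil\log_2(n+2)\rceil\rfloor$ commodities to be a structured game (Theorem \ref{thm:helly}).
\end{enumerate}
In all our constructions the agents share one strictly monotone, homogeneous utility function, so the games describe blocking exactly and no side payments are needed. The lower bounds allow utility functions to differ between agents.

The closest earlier work concerns the representation of games by markets. \citet{ShapleyShubik1969} prove that exchange markets with concave utilities generate exactly the totally balanced games, using one personal commodity per player. \citet{Hart1982} proves that $n-1$ commodities suffice for these games and are sometimes necessary. Beyond totally balanced games, \citet{GarrattQin2000} relate superadditive games to markets in which an agent cannot be in two places at once. \citet{SunTrockelYang2008} and \citet{Inoue2010} work with coalition production economies in the tradition of \citet{Hildenbrand1968}, and Inoue generates every game with $n$ inputs and one output. There, each coalition is given its own technology. Here a coalition has only the sum of its members' technologies, and a specialist has only one plan per commodity. I know of no earlier bound on the number of commodities under these restrictions.

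Several tools are borrowed. The construction for Theorem \ref{thm:upper} refines the direct market of Shapley and Shubik. The game in the main theorem is built from a partitioning game \citep{KanekoWooders1982}, and the role of odd cycles in separating fractional from integral packings is classical \citep{Berge1972}. To find such a cycle we adapt the count of closed walks of \citet{Janzer2023}, with weights as in \citet{KimLeeLiuTran2024} and \citet{JanzerSudakov2024}. Theorem \ref{thm:helly} uses Lov\'asz's colourful Helly theorem \citep[see][]{Barany1982}.

\subsection*{Outline of the paper}

Section 2 defines finite economies and their two games. Section 3 treats the Core with two commodities. Section 4 contains the upper and lower bounds for full specialisation and says what is left open. The proofs are in the appendices.

\section{Finite economies with a social division of labour}

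The set of agents is $A=\{1,\ldots,n\}$ with $n\geqslant2$, and a \emph{coalition} is a nonempty subset of $A$. There are $\ell\geqslant2$ commodities. We write $e_k$ for the $k$-th unit vector of $\R^\ell$ and $e$ for the vector of ones. For vectors, $x\geqslant x'$ and $x\gg x'$ denote weak and strict inequality in every coordinate, and $x>x'$ means $x\geqslant x'$ and $x\neq x'$.

\subsection{Consumer-producers}

Agent $a$ has a utility function $u_a\colon\R^\ell_+\to\R$ and a production set $\PP_a\subset\R^\ell$. We use the regularity conditions and the IRSpec property of \citet{Gilles2018}, and add concavity and a normalisation.

\begin{axiom}\label{ax}
For every agent $a\in A$:
\begin{itemize}
\item[\rm(i)] $u_a$ is continuous and concave, $u_a(0)=0$, and $u_a(x)>u_a(x')$ whenever $x\gg x'$.
\item[\rm(ii)] $\PP_a$ is closed and bounded from above, $0\in\PP_a$, $\PP_a-\R^\ell_+\subset\PP_a$, and $\Conv\PP_a$ contains some $z>0$.
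\item[\rm(iii)] For every commodity $k$ there is a \textbf{full specialisation plan} $z^k_a=Q^k_ae_k-y^k_a$, where $Q^k_a>0$ and the input vector $y^k_a\geqslant0$ has $k$-th coordinate zero. The set $\QQ_a=\{z^1_a,\ldots,z^\ell_a\}$ satisfies
\[
\QQ_a\subset\PP_a\subset\Conv\QQ_a-\R^\ell_+ .
\]
\end{itemize}
\end{axiom}
By (i), every $u_a$ is nondecreasing and nonnegative.

\begin{definition}
An \textbf{economy} is a list $\E=(u_a,\PP_a,\QQ_a)_{a\in A}$ that satisfies Axiom \ref{ax}. It has \textbf{home production} if $y^k_a=0$ for all $a$ and $k$. It is \textbf{homogeneous} if all agents have the same utility function $u$, which is homogeneous of degree one and satisfies $u(x)>u(x')$ whenever $x>x'$.
\end{definition}

An allocation $(f,g)$ for a coalition $S$ assigns to each $a\in S$ a bundle $f(a)\in\R^\ell_+$ and a plan $g(a)\in\PP_a$. It is \emph{feasible for} $S$ if $\sum_{a\in S}f(a)\leqslant\sum_{a\in S}g(a)$, and simply \emph{feasible} when $S=A$. It is \emph{structured} if $g(a)\in\QQ_a\cup\{0\}$ for all $a\in S$.\footnote{\citet[Definition 4.2]{Gilles2018} also asks that every profession be represented. We drop this requirement, since no coalition with fewer than $\ell$ members could meet it. We admit the idle plan $0$ so that every coalition has a feasible structured allocation. Under home production, idleness is never useful.}

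A coalition $S$ \emph{blocks} an allocation if some allocation that is feasible for $S$ gives each of its members a strictly higher utility. The \emph{Core} consists of the feasible allocations that no coalition blocks. The \emph{Structured Core} consists of the feasible allocations that no coalition blocks through a structured allocation.

\subsection{The two games of an economy}

A \emph{game} will always mean a function $v\colon2^A\to\R_+$ with $v(\varnothing)=0$ that is superadditive: $v(S\cup T)\geqslant v(S)+v(T)$ for disjoint $S$ and $T$. It is \emph{positive} if $v(\{a\})>0$ for all $a$. A game $v'$ is \emph{strategically equivalent} to $v$ if $v'(S)=\varepsilon v(S)+\sum_{a\in S}\beta_a$ for all $S$, for some $\varepsilon>0$ and $\beta\in\R^n$.

\begin{definition}
The \textbf{game} of an economy $\E$ is given by
\begin{equation}\label{eq:game}
v_\E(S)=\max\Big\{\sum_{a\in S}u_a(f(a))\ \Big|\ (f,g)\text{ is feasible for }S\Big\}.
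\end{equation}
Its \textbf{structured game} $w_\E$ is obtained by maximising over structured allocations only.
\end{definition}
The feasible allocations of a coalition form a compact set, so the maxima exist. Both functions are games, and $w_\E\leqslant v_\E$.

In general these are the usual games with side payments. In a homogeneous economy, transfers of commodities do the work of side payments. The function $u$ is then superadditive, and dividing a bundle $x$ in given proportions divides $u(x)$ in the same proportions. Hence
\begin{equation}\label{eq:hom}
v_\E(S)=\max\Big\{u(x)\ \Big|\ x\in\sum_{a\in S}\PP_a,\ x\geqslant0\Big\},
\end{equation}
and $S$ can attain every nonnegative utility profile with sum at most $v_\E(S)$. Therefore
\begin{equation}\label{eq:block}
S\text{ blocks }(f,g)\quad\Longleftrightarrow\quad v_\E(S)>\sum_{a\in S}u(f(a)).
\end{equation}
The same holds for structured allocations, with $w_\E$ in place of $v_\E$ and $\QQ_a\cup\{0\}$ in place of $\PP_a$. In particular, the utility profiles of the Core allocations of a homogeneous economy form the core of the game $v_\E$.

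\section{The Core with two commodities}

Our first result is that IRSpec places no restriction on the game of a finite economy.

\begin{theorem}\label{thm:two}\textbf{\emph{(Two commodities suffice)}}\\
Let $v$ be a game, and let $u(x)=\frac14(\sqrt{x_1}+\sqrt{x_2})^2$.
\begin{itemize}
\item[\rm(a)] There is a homogeneous economy $\E$ with two commodities and utility function $u$ such that $v_\E=v$ and $w_\E=0$.
\item[\rm(b)] There is a homogeneous home production economy $\E$ with two commodities and utility function $u$ such that $v_\E$ is strategically equivalent to $v$.
\end{itemize}
\end{theorem}
Theorem \ref{thm:two} is proved in Appendix \ref{app:two}.

\medskip\noindent
In part (a), the Core realises the core of an arbitrary game and may be empty, while the Structured Core contains every feasible allocation. In both parts, each agent has one plan for every coalition she might join. The outputs of the two goods are in balance only when these choices fit together into a partition.

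The individual plans are very large compared with the gains from cooperation. So the theorem rules out exact finite versions of the continuum results, but it does not conflict with approximate ones of the kind proved by \citet{Anderson1978}.

\subsection{Blocking coalitions}

By Theorem 3.4 of \citet{Gilles2018}, a non-Core allocation of a continuum economy is blocked by coalitions of every intermediate size. The next result lists all the patterns of blocking that occur in finite economies.

\begin{corollary}\label{cor:block}
For a family $\mathcal B$ of coalitions the following are equivalent.
\begin{itemize}
\item[\rm(i)] The union of any two disjoint members of $\mathcal B$ belongs to $\mathcal B$.
\item[\rm(ii)] In some economy, $\mathcal B$ is the family of all coalitions that block some fixed feasible allocation.
\item[\rm(iii)] Statement {\rm(ii)} holds in a homogeneous home production economy with two commodities.
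\end{itemize}
\end{corollary}
The proof is also in Appendix \ref{app:two}. Condition (i) holds whenever all members of $\mathcal B$ contain agent $1$. The sizes of the blocking coalitions can therefore form any subset of $\{1,\ldots,n\}$.

\section{The Core and full specialisation}

\subsection{A sufficient number of professions}

We now ask which games can be generated by full specialists. Under home production with strictly monotone preferences, an agent has positive worth on her own, so we consider positive games.

\begin{theorem}\label{thm:upper}\textbf{\emph{(Upper bounds)}}\\
Let $v$ and $w$ be positive games with $w\leqslant v$. For each of the following statements there is a homogeneous home production economy $\E$ that satisfies it.
\begin{itemize}
\item[\rm(a)] $\ell=2n$ and $v_\E=v$.
\item[\rm(b)] $\ell=n(n+1)/2$ and $v_\E=w_\E=v$.
\item[\rm(c)] $\ell=n(n+5)/2$, $v_\E=v$ and $w_\E=w$.
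\end{itemize}
\end{theorem}
Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}.

\medskip\noindent
In part (b), the commodity $(a,i)$ is the labour of agent $a$ in a firm headed by agent $i\leqslant a$. To choose a profession is to choose an employer. Part (c) shows that, once enough commodities are allowed, the inequality $w_\E\leqslant v_\E$ is the only link between the two games of a homogeneous home production economy.

\subsection{A nearly quadratic lower bound}

One commodity for every pair of agents may look wasteful, since markets need only $n-1$ commodities. Our main result shows that little can be saved.

For large $n$, let $h$ be the least odd integer with $h\geqslant2\log_2n$, let $m=12h$, and let $q$ be the largest prime with $q\leqslant n/m$. Bertrand's postulate gives $q\geqslant n/(2m)$, and we take $n$ so large that $q\geqslant m$ and $h\geqslant5$. Identify $mq$ of the agents with the points of $\{0,\ldots,m-1\}\times\mathbb Z_q$. A \emph{team} is a set of the form
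\[
\{(i,\alpha+\beta i)\mid 0\leqslant i<m\},\qquad\alpha,\beta\in\mathbb Z_q .
\]
There are $q^2$ teams, each has $m$ members, and two distinct agents lie together in at most one team. Let $\nu_n(S)$ be the largest number of pairwise disjoint teams contained in $S$.

\begin{theorem}\label{thm:main}\textbf{\emph{(Lower bound under home production)}}\\
There is an absolute constant $c>0$ such that the following holds for all large $n$. If $\E$ is a home production economy with $n$ agents and
\begin{equation}\label{eq:band}
\nu_n(S)\leqslant w_\E(S)<\nu_n(S)+\tfrac12\quad\text{for every coalition }S,
\end{equation}
then $\E$ has at least $cn^2/(\log n)^5$ commodities. In particular, this holds if $w_\E$ is the positive game $S\mapsto\nu_n(S)+|S|/(4n)$.
\end{theorem}
Theorem \ref{thm:main} is proved in Appendix \ref{app:main}.

\medskip\noindent
The economy need not be homogeneous, and (\ref{eq:band}) prescribes the worths only approximately. The proof combines two observations. First, apart from at most one exception per team, a member must be better at her task than every outsider, or else an outsider could replace her. So each profession is practised by very few agents. Second, if there are few professions, agents must then practise the same profession in many of their teams. In that case we find an odd ring of teams in which each shared member has the same profession in both of her teams. By running all these teams at half scale, their union obtains more than (\ref{eq:band}) allows.

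\subsection{Traded inputs and strategic equivalence}

The proof of Theorem \ref{thm:main} uses both home production and the levels of the worths. The next bound needs neither, and it applies to any finite restriction on production. A system of \emph{menus} $Y=(Y_a)_{a\in A}$ consists of finite sets with $0\in Y_a\subset\PP_a$. Let $w_{\E,Y}$ be the game obtained by imposing $g(a)\in Y_a$ in (\ref{eq:game}).

\begin{theorem}\label{thm:helly}\textbf{\emph{(Lower bound with traded inputs)}}
\begin{itemize}
\item[\rm(a)] For each integer $s$ with $2\leqslant s\leqslant n$ there is a positive game $v$ with the following property. If $\E$ has $\ell$ commodities, each menu in $Y$ has at most $r$ plans, and $w_{\E,Y}$ is strategically equivalent to $v$, then
\[
\ell\geqslant\lfloor n/s\rfloor\qquad\text{or}\qquad r\geqslant(2^s-1)/s .
\]
\item[\rm(b)] There is a positive game $v$ such that every economy whose structured game is strategically equivalent to $v$ has at least $\lfloor n/\lceil\log_2(n+2)\rceil\rfloor$ commodities.
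\end{itemize}
\end{theorem}
Theorem \ref{thm:helly} is proved in Appendix \ref{app:helly}.

\medskip\noindent
Taking $\ell=2$ and $s=\lfloor n/3\rfloor$ in part (a) shows that exponentially many plans per agent cannot be avoided in Theorem \ref{thm:two}.

\subsection{The cost of full specialisation}

The next corollary collects what these theorems say about Structured Core equivalence. Part (a) is Theorem \ref{thm:upper}(b). Part (b) combines Theorems \ref{thm:upper}(a) and \ref{thm:main}, and part (c) combines Theorems \ref{thm:two}(b) and \ref{thm:helly}(b).

\begin{corollary}
For all large $n$ the following hold.
\begin{itemize}
\item[\rm(a)] The game of every homogeneous home production economy is the structured game of such an economy with $n(n+1)/2$ commodities.
\item[\rm(b)] Some homogeneous home production economy with $2n$ commodities has a game that is not the structured game of any home production economy with fewer than $cn^2/(\log n)^5$ commodities.
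\item[\rm(c)] Some homogeneous home production economy with two commodities has a game that is not strategically equivalent to the structured game of any economy with fewer than $\lfloor n/\lceil\log_2(n+2)\rceil\rfloor$ commodities.
\end{itemize}
\end{corollary}
Thus full specialisation, which costs no additional commodities in a continuum, can multiply their number by $n^{1-o(1)}$ among $n$ agents.

Two gaps remain. We have not determined whether the factor $(\log n)^5$ can be removed. And when traded inputs are allowed, or only strategic equivalence is required, our results place the number of commodities needed for all positive games only between $(1-o(1))\,n/\log_2n$ and $n(n+1)/2$.

\appendix

\section*{Appendices: Proofs}

\section{Proofs of Theorem \ref{thm:two} and Corollary \ref{cor:block}}\label{app:two}

A \emph{label} of agent $a$ is either a coalition containing $a$ or one of the signs $+$ and $-$.

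\begin{lemma}\label{lem:labels}
There are integers $t^\sigma_a$, one for each agent $a$ and each of her labels $\sigma$, with the following properties.
\begin{itemize}
\item[\rm(i)] $t^\pm_a=\pm M_a$, where $M_a>|t^S_a|$ for all $S\ni a$.
\item[\rm(ii)] $\sum_{a\in S}t^S_a=0$ for every coalition $S$.
\item[\rm(iii)] Suppose that each member $a$ of a coalition $T$ chooses a label $\sigma(a)$, and that $\sum_{a\in T}t^{\sigma(a)}_a=0$. Then there is a partition of $T$ such that each member has chosen the cell that contains her.
\end{itemize}
\end{lemma}
\begin{proof}
Let the numbers $t^S_a$ with $a\in S$ and $a\neq\min S$ be distinct powers of $2$, and define $t^S_{\min S}$ by (ii). Let $M_1,\ldots,M_n$ be distinct and still larger powers of $2$. A power of $2$ exceeds the sum of all smaller ones, which gives (i).

In the sum in (iii), each of these powers has coefficient $-1$, $0$ or $1$. So the sum is zero only if all coefficients are zero. Then nobody has chosen a sign, and a member of $S$ has chosen $S$ if and only if $\min S$ has. Thus every chosen coalition lies in $T$ and is chosen by all its members.
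\end{proof}

Write $d=(1,-1)$, $C=v(A)+1$ and $c_S=v(S)/|S|$, so that $0\leqslant c_S<C$. The function $u$ is concave, homogeneous and strictly monotone, and $u(e)=1$.

In both constructions we list a plan $x^\sigma_a$ for each label $\sigma$ of $a$. We put $\QQ_a=\{x^+_a,x^-_a\}$ and let $\PP_a$ consist of all vectors that lie below a listed plan. By monotonicity, only listed plans need to be considered in (\ref{eq:hom}). Given choices of labels in a coalition $T$, we write $t=\sum_{a\in T}t^{\sigma(a)}_a$.

\subsection{Proof of Theorem \ref{thm:two}(a)}

Let $L=(n+1)C$ and
\[
x^S_a=c_Se+Lt^S_ad,\qquad x^\pm_a=Ce\pm LM_ad .
\]
Since $LM_a>C$, the vectors $x^+_a$ and $x^-_a$ are full specialisation plans for goods $1$ and $2$. We have $x^{\{a\}}_a=v(\{a\})e\geqslant0$, $Ce\in\Conv\QQ_a$, and $x^S_a\leqslant Ce+Lt^S_ad\in\Conv\QQ_a$. So Axiom \ref{ax} holds.

The aggregate plan of $T$ has the form $\rho e+Ltd$ with $0\leqslant\rho\leqslant nC<L$. As $t$ is an integer, this vector is nonnegative only if $t=0$. By Lemma \ref{lem:labels} it then equals $\sum_jv(S_j)\,e$ for a partition $(S_j)$ of $T$, and its utility is at most $v(T)$. The value $v(T)$ is attained when all members choose $T$. Hence $v_\E=v$.

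If the active members of a coalition all choose signs, and there is at least one of them, then $t\neq0$ and the allocation is infeasible. Hence $w_\E=0$.

\subsection{Proof of Theorem \ref{thm:two}(b)}

Write $M(T)=\sum_{a\in T}M_a$, and define $\varepsilon$ by $\varepsilon nC=1/(32M(A))$. Let
\[
x^S_a=(M_a+\varepsilon c_S)e+t^S_ad,\qquad x^\pm_a=(M_a+\varepsilon C)(e\pm d).
\]
These plans are nonnegative, $x^+_a$ and $x^-_a$ are positive multiples of $e_1$ and $e_2$, and $x^S_a\leqslant(M_a+\varepsilon C)e+t^S_ad\in\Conv\QQ_a$. So we have a home production economy.

The aggregate plan of $T$ has the form $\rho e+\tau d$, where
\[
0<\rho\leqslant M(T)+\varepsilon nC\leqslant2M(A)\qquad\text{and}\qquad|\tau-t|\leqslant\varepsilon nC<\tfrac12 .
\]
If $t\neq0$, then $|\tau|\geqslant\frac12$, and
\[
u(\rho e+\tau d)=\frac{\rho+\sqrt{\rho^2-\tau^2}}{2}\leqslant\rho-\frac{\tau^2}{4\rho}\leqslant M(T)+\varepsilon nC-\frac{1}{32M(A)}=M(T).
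\]
If $t=0$, the choices form a partition $(S_j)$ of $T$, and the utility is $M(T)+\varepsilon\sum_jv(S_j)$. This is largest for the partition with a single cell. Hence $v_\E(T)=M(T)+\varepsilon v(T)$.

\subsection{Proof of Corollary \ref{cor:block}}

Clearly (iii) implies (ii). Two disjoint blocking coalitions can carry out their allocations side by side, so (ii) implies (i).

Assume (i). For a coalition $S$, put $\phi(S)=|S|$ if $S\in\mathcal B$ and $\phi(S)=|S|-n$ otherwise. Let $S$ and $T$ be disjoint coalitions. If both belong to $\mathcal B$, then $\phi(S)+\phi(T)=\phi(S\cup T)$. Otherwise $\phi(S)+\phi(T)\leqslant|S\cup T|-n\leqslant\phi(S\cup T)$. So $v(S)=\phi(S)+n|S|$ defines a game.

The economy of Theorem \ref{thm:two}(b) for this game has
\[
v_\E(S)=\sum_{a\in S}(M_a+\varepsilon n)+\varepsilon\phi(S).
\]
Since $\phi(A)\geqslant0$, some feasible allocation gives each agent $a$ the utility $M_a+\varepsilon n$. By (\ref{eq:block}), a coalition $S$ blocks it if and only if $\phi(S)>0$, that is, if and only if $S\in\mathcal B$.

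\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We prove (c), and then obtain (a) and (b) by omitting commodities. Put
\[
\gamma=\min_{a\in A}w(\{a\})>0,\qquad K=v(A)/\gamma\geqslant1,\qquad B=2K .
\]

\paragraph{Production.}
Agent $a$ \emph{owns} the commodities $(a,1),\ldots,(a,a)$ and two further commodities $(a,+)$ and $(a,-)$. There are $n(n+1)/2+2n=n(n+5)/2$ commodities in all. The \emph{jobs} of $a$ are the plans
\[
b^i_a=e_{(a,i)}\qquad\text{and}\qquad\hat b^i_a=B^ie_{(a,+)}+B^{-i}e_{(a,-)}\qquad(1\leqslant i\leqslant a).
\]
The set $\QQ_a$ consists of the jobs $b^i_a$, the two plans $2B^ne_{(a,\pm)}$, and the \emph{foreign} plans $\eta e_k$ for the commodities $k$ that $a$ does not own. The number $\eta>0$ is fixed below.

The \emph{listed} plans of $a$ are those in $\QQ_a$ and the jobs $\hat b^i_a$. The set $\PP_a$ consists of all vectors that lie below a listed plan. Each $\hat b^i_a$ lies below the midpoint of the two plans $2B^ne_{(a,\pm)}$. So Axiom \ref{ax}(ii) and (iii) hold, with home production.

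\paragraph{Prices.}
A \emph{configuration} $(T,g)$ consists of a coalition $T$ and a listed plan $g(a)$ for each $a\in T$. We attach wages and prices to it.

If $i\in T$ and $g(i)=b^i_i$, then $F=\{a\in T\mid a\geqslant i,\ g(a)=b^i_a\}$ is a \emph{firm} with \emph{head} $i$ and \emph{revenue} $w(F)$. If $i\in T$ and $g(i)=\hat b^i_i$, then $F=\{a\in T\mid a\geqslant i,\ g(a)=\hat b^i_a\}$ is a firm with head $i$ and revenue $v(F)$. Distinct firms are disjoint. The wage $\pi_i$ of the head of $F$ is the revenue of $F$ minus $\gamma(|F|-1)$. Every other agent $a\in A$ has wage $\pi_a=\gamma$. By superadditivity, all wages are at least $\gamma$.

Define $p=p^{T,g}\gg0$ as follows. Each commodity owned by $a$ has price $\pi_aKB^n$, with three exceptions for $a\in T$:
\begin{itemize}
\item if $g(a)=b^i_a$, then $(a,i)$ has price $\pi_a$;
\item if $g(a)=\hat b^i_a$, then $(a,+)$ and $(a,-)$ have prices $\pi_aB^{-i}/2$ and $\pi_aB^i/2$;
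\item if $g(a)=2B^ne_k$ with $k\in\{(a,+),(a,-)\}$, then $k$ has price $\pi_a/(2B^n)$.
\end{itemize}
These prices do not depend on $\eta$. They have two properties.
\begin{itemize}
\item[(P1)] If $a\in T$ and $g(a)$ is not foreign, then $p\cdot g(a)=\pi_a$.
\item[(P2)] If $y$ is a job of $a$, and $a\notin T$ or $g(a)\neq y$, then $p\cdot y\geqslant\pi_aK\geqslant v(A)$.
\end{itemize}
Property (P1) is immediate. For (P2), if $g(a)=\hat b^i_a$ and $y=\hat b^j_a$, then $p\cdot y=\pi_a(B^{j-i}+B^{i-j})/2\geqslant\pi_aB/2=\pi_aK$. In every other case, $y$ contains at least $B^{-n}$ units of a commodity with price $\pi_aKB^n$.

There are finitely many configurations. Choose $\eta>0$ such that $\eta\,p^{T,g}_k\leqslant\gamma$ for all of them and all $k$. Give every agent the utility function
\[
u(x)=\min_{(T,g)}\ p^{T,g}\cdot x .
\]
It is continuous, concave, homogeneous of degree one and strictly monotone.

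\paragraph{Every coalition attains its prescribed worths.}
Let $S$ be a coalition, let $i=\min S$, and let $x=\sum_{a\in S}b^i_a$. Consider any configuration $(T,g)$ with prices $p$. If some $a\in S$ has $a\notin T$ or $g(a)\neq b^i_a$, then (P2) gives $p\cdot x\geqslant v(A)\geqslant w(S)$. Otherwise $S$ lies in a firm $F$ with head $i$. Then (P1) and superadditivity give
\[
p\cdot x=\sum_{a\in S}\pi_a=w(F)-\gamma|F\setminus S|\geqslant w(S).
\]
Thus $u(x)\geqslant w(S)$, and so $w_\E\geqslant w$. The same argument for $\sum_{a\in S}\hat b^i_a$ gives $v_\E\geqslant v$.

\paragraph{No coalition attains more.}
For any configuration $(T,g)$, property (P1) and the choice of $\eta$ give
\[
u\Big(\sum_{a\in T}g(a)\Big)\leqslant p^{T,g}\cdot\sum_{a\in T}g(a)\leqslant\sum_{a\in T}\pi_a .
\]
The last sum consists of the revenues of the firms, plus $\gamma$ for each member of $T$ who is in no firm. By superadditivity and $w\leqslant v$, it is at most $v(T)$. If $g(a)\in\QQ_a$ for all $a\in T$, then all revenues are values of $w$, and the sum is at most $w(T)$. Since $u$ is monotone and the plans in $\QQ_a$ are nonnegative, neither disposal nor idleness can raise utility. Hence $v_\E=v$ and $w_\E=w$, which proves (c).

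\medskip\noindent
For (b), take $w=v$ and omit the commodities $(a,\pm)$ together with all plans that produce them. The argument above gives $v\leqslant w_\E\leqslant v_\E\leqslant v$. For (a), take $w=v$ and omit instead the commodities $(a,i)$, $1\leqslant i\leqslant a$, together with all plans that produce them. The argument gives $v\leqslant v_\E\leqslant v$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\E$ be a home production economy that satisfies (\ref{eq:band}). We show that
\begin{equation}\label{eq:goal}
\ell\geqslant\frac{q^2}{20h^3}.
\end{equation}
This proves the theorem, since $q\geqslant n/(24h)$ and $h\leqslant2\log_2n+2$.

For each team $S$, fix a feasible structured allocation $(f_S,g_S)$ that attains $w_\E(S)\geqslant1$. Under home production we may assume that no member is idle. Let $k_S(a)$ be the commodity that $a\in S$ produces in it. Call $a$ \emph{ordinary} in $S$ if $u_a(f_S(a))\leqslant w_\E(S)/2$. Utilities are nonnegative, so every team has at least $m-1$ ordinary members.

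A \emph{post} is a pair $(a,k)$ such that $a$ is ordinary in some team $S$ with $k_S(a)=k$. Let $G$ be the bipartite graph that joins each team $S$ to the posts $(a,k_S(a))$ of its ordinary members. It has at least $(m-1)q^2$ edges and at most $(m+1)q^2\leqslant n^2\leqslant2^h$ vertices.

\subsection{Few commodities give few posts}

\begin{lemma}\label{lem:posts}
There are at most $m\ell$ posts, and at most $\ell$ of them have degree two or more in $G$.
\end{lemma}
\begin{proof}
Let the team $S$ be adjacent to the post $(a,k)$. We claim that
\begin{equation}\label{eq:best}
Q^k_b<Q^k_a\quad\text{for every }b\notin S .
\end{equation}
Suppose that this fails for $b$, and let $S'=(S\setminus\{a\})\cup\{b\}$. Let $b$ produce commodity $k$ and consume nothing, and let the other members of $S'$ keep their plans and bundles. This allocation is structured and feasible for $S'$. As $a$ is ordinary, we get $w_\E(S')\geqslant w_\E(S)/2\geqslant\frac12$. But $S'$ has $m$ members and shares $m-1\geqslant2$ of them with $S$, so it contains no team. This contradicts (\ref{eq:band}) and proves (\ref{eq:best}).

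Fix $k$. If $(a,k)$ is a post, then by (\ref{eq:best}) at most $m-1$ other agents $b$ have $Q^k_b\geqslant Q^k_a$. Applying this to the post $(a,k)$ with the least $Q^k_a$ shows that at most $m$ posts involve $k$.

Now suppose that $(a,k)$ is adjacent to two teams. They meet only in $a$, so every $b\neq a$ lies outside one of them. By (\ref{eq:best}), $a$ is the unique most productive agent for commodity $k$. So there is at most one such post for each $k$.
\end{proof}

Put $D=8h^3m=96h^4$.

\begin{lemma}\label{lem:dense}
If {\rm(\ref{eq:goal})} fails, then $G$ has a nonempty subgraph $G'$ in which every team has degree at least $m/2$ and every post has degree at least $D$.
\end{lemma}
\begin{proof}
Delete the posts of degree one. By Lemma \ref{lem:posts}, this removes at most $m\ell$ edges and leaves at most $\ell$ posts. Then repeatedly delete any team whose current degree is below $m/2$ and any post whose current degree is below $D$. The total number of edges removed is at most
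\[
(m+D)\ell+\frac m2q^2<\frac{12h+96h^4}{20h^3}\,q^2+6hq^2\leqslant(12h-1)q^2=(m-1)q^2 .
\]
So some edge remains.
\end{proof}

\subsection{Rings of teams}

Write $h=2t+1$, and read indices modulo $h$. A \emph{ring} is a sequence of teams $S_0,\ldots,S_{h-1}$ such that
\begin{itemize}
\item[(R1)] $S_i\cap S_{i+1}$ consists of a single agent $a_i$, and $k_{S_i}(a_i)=k_{S_{i+1}}(a_i)$;
\item[(R2)] teams in distinct, non-consecutive positions are disjoint.
\end{itemize}

\begin{lemma}\label{lem:noring}
There is no ring.
\end{lemma}
\begin{proof}
Let $T$ be the union of the teams of a ring. Any other team meets each $S_i$ in at most one agent, so it has at most $h<m$ members in $T$. Hence $S_0,\ldots,S_{h-1}$ are the only teams contained in $T$, and $\nu_n(T)=t$.

Each $a\in T$ belongs to one or two of these teams. By (R1) she has the same plan $g(a)\geqslant0$ in each of them. Put
\[
f(a)=\tfrac12\sum_{i\colon a\in S_i}f_{S_i}(a).
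\]
The structured allocation $(f,g)$ is feasible for $T$, because
\[
\sum_{a\in T}f(a)\leqslant\tfrac12\sum_{i}\sum_{a\in S_i}g(a)\leqslant\sum_{a\in T}g(a).
\]
Concavity and $u_a(0)=0$ give $u_a(f(a))\geqslant\frac12\sum_{i\colon a\in S_i}u_a(f_{S_i}(a))$. Therefore
\[
w_\E(T)\geqslant\tfrac12\sum_iw_\E(S_i)\geqslant\frac h2=\nu_n(T)+\tfrac12,
\]
which contradicts (\ref{eq:band}).
\end{proof}

A cycle of length $2h$ in $G'$ need not give a ring, because two distant teams on it may share an agent. The next lemma shows that this can be avoided. Its main estimate is a weighted form of the argument for Lemma 2.5 of \citet{Janzer2023}.

\begin{lemma}\label{lem:ring}
If $G$ has a subgraph $G'$ as in Lemma \ref{lem:dense}, then there is a ring.
\end{lemma}
\begin{proof}
We work in $G'$. Let $d_x$ be the degree of a vertex $x$, and write $x\sim y$ for adjacency. Let $H$ be the symmetric matrix with $H(x,y)=(d_xd_y)^{-1/2}$ if $x\sim y$, and $H(x,y)=0$ otherwise. The \emph{weight} $\wt(\omega)$ of a walk $\omega$ is the product of the entries of $H$ along its steps. So $H^j(x,y)$ is the total weight of the walks of length $j$ from $x$ to $y$. For $j\geqslant1$ put
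\[
W_j=\sum_{S\text{ team}}H^{2j}(S,S)=\sum_{\theta\text{ post}}H^{2j}(\theta,\theta)=\tfrac12\tr H^{2j}.
\]
The two sums agree because a closed walk can be rotated by one step.

The vector $(\sqrt{d_x})_x$ is an eigenvector of $H$ with eigenvalue $1$, so $\tr H^{2h}\geqslant1$. The matrix has at most $2^h$ eigenvalues, and H\"older's inequality gives $\tr H^{2h-2}\leqslant2\,(\tr H^{2h})^{1-1/h}$. Hence
\begin{equation}\label{eq:W}
W_h>0\qquad\text{and}\qquad W_{h-1}\leqslant2W_h .
\end{equation}

Consider the closed walks $S_0,\theta_0,S_1,\theta_1,\ldots,S_{h-1},\theta_{h-1},S_0$ that start at a team. Their total weight is $W_h$. Let $a_i\in S_i\cap S_{i+1}$ be the agent of the post $\theta_i$. We distinguish two \emph{defects} at position $i$:
\begin{itemize}
\item[(D1)] $\theta_{i-1}=\theta_i$;
\item[(D2)] $S_i\setminus\{a_i\}$ meets $S_{i+1}\cup\cdots\cup S_{i+t+1}$.
\end{itemize}
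By rotation, the total weight of the walks with a given defect at $i$ does not depend on $i$. We estimate it for $i=0$.

\medskip\noindent\emph{Defect} (D1). The total weight is
\[
\sum_\theta\sum_{S\sim\theta}\frac{1}{d_\theta d_S}\,H^{2h-2}(\theta,\theta)\leqslant\frac2m\,W_{h-1}\leqslant\frac{W_h}{3h},
\]
by $d_S\geqslant m/2$, by (\ref{eq:W}) and by $m=12h$.

\medskip\noindent\emph{Defect} (D2). Cut the closed walk into three pieces: the step from $S=S_0$ to $\theta=\theta_0$; the walk $\omega=(\theta_0,S_1,\ldots,\theta_t,S_{t+1})$ of length $h$, which ends at $R=S_{t+1}$; and a walk of length $h-1$ from $R$ back to $S$.

Call a pair $(\omega,S)$ \emph{bad} if $S\sim\theta$ and $S\setminus\{a_0\}$ meets a team of $\omega$. The teams of $\omega$ have at most $(t+1)m\leqslant hm$ members in all. Each such member other than $a_0$ lies together with $a_0$ in at most one team. So each $\omega$ belongs to at most $hm$ bad pairs.

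The total weight of the walks with defect (D2) at $0$ is
\[
X=\sum_{(\omega,S)\text{ bad}}\wt(\omega)\,\frac{H^{h-1}(R,S)}{\sqrt{d_\theta d_S}},
\]
where $\theta$ and $R$ are the ends of $\omega$. Since $H^h(\theta,R)\geqslant\wt(\omega)>0$, the Cauchy--Schwarz inequality gives $X^2\leqslant X_1X_2$, with
\[
X_1=\sum_{(\omega,S)\text{ bad}}\wt(\omega)\,\frac{H^h(\theta,R)}{d_\theta},\qquad
X_2=\sum_{(\omega,S)\text{ bad}}\frac{\wt(\omega)}{H^h(\theta,R)}\cdot\frac{H^{h-1}(R,S)^2}{d_S}.
\]
The walks $\omega$ with given ends have total weight $H^h(\theta,R)$. Using the bound on bad pairs and $d_\theta\geqslant D$, we obtain
\[
X_1\leqslant\frac{hm}{D}\sum_{\theta,R}H^h(\theta,R)^2=\frac{hm}{D}\,W_h=\frac{W_h}{8h^2}.
\]
In $X_2$ we extend the sum to all pairs $(\omega,S)$ with $S\sim\theta$. This gives
\[
X_2\leqslant\sum_{R,S}\ \sum_{\theta\sim S}\frac{H^{h-1}(R,S)^2}{d_S}=\sum_{R,S}H^{h-1}(R,S)^2=W_{h-1}\leqslant2W_h .
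\]
Hence $X\leqslant W_h/(2h)$.

\medskip\noindent\emph{Conclusion.} Summing over the $h$ positions, the walks with some defect have total weight at most $(\frac13+\frac12)W_h<W_h$. So there is a closed walk without defects. We check that its teams form a ring.

A team is adjacent to at most one post of each agent, so the absence of (D1) gives $a_i\neq a_{i+1}$ for all $i$. The absence of (D2) gives
\begin{equation}\label{eq:meet}
S_i\cap S_{i+j}\subset\{a_i\}\qquad\text{for all $i$ and }1\leqslant j\leqslant t+1 .
\end{equation}
For $j=1$ this yields (R1), since $S_i$ and $S_{i+1}$ are both adjacent to $\theta_i$.

Suppose that $S_i$ meets $S_{i+j}$ for some $2\leqslant j\leqslant t$. Then $a_i\in S_{i+j}$ by (\ref{eq:meet}). Applying (\ref{eq:meet}) at position $i+1$ gives $a_i\in S_{i+1}\cap S_{i+j}\subset\{a_{i+1}\}$, a contradiction. Any two distinct non-consecutive positions are at cyclic distance between $2$ and $t$, so (R2) holds.
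\end{proof}

If (\ref{eq:goal}) failed, Lemmas \ref{lem:dense} and \ref{lem:ring} would produce a ring, contrary to Lemma \ref{lem:noring}. This proves Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:helly}}\label{app:helly}

We use the following theorem of Lov\'asz, published in \citet{Barany1982}.\footnote{It is often stated for compact sets. For finite families compactness is not needed: pick a point in each of the finitely many intersections in the hypothesis, and replace every set by the convex hull of the picked points that it contains.}

\medskip\noindent\textbf{Colourful Helly Theorem.} \emph{Let $\mathcal F_1,\ldots,\mathcal F_{\ell+1}$ be nonempty finite families of convex subsets of $\R^\ell$. If $C_1\cap\cdots\cap C_{\ell+1}\neq\varnothing$ for every choice of sets $C_j\in\mathcal F_j$, then for some $j$ all members of $\mathcal F_j$ have a common point.}

\subsection{Proof of Theorem \ref{thm:helly}(a)}

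\paragraph{The game.}
Choose $b=\lfloor n/s\rfloor$ disjoint sets $A_1,\ldots,A_b$ of $s$ agents each. For each coalition $S$ contained in one of them, choose $v(S)$ in the open interval $(|S|^2,|S|^2+1)$, in such a way that these numbers are linearly independent over $\mathbb Q$. Since $|S\cup T|^2\geqslant|S|^2+|T|^2+2$ for disjoint coalitions, $v$ is superadditive within each $A_j$. Extend it to a positive game on $A$ by
\[
v(S)=\sum_{j=1}^bv(S\cap A_j)+\big|S\setminus(A_1\cup\cdots\cup A_b)\big| .
\]
Suppose that $w=w_{\E,Y}$ is strategically equivalent to $v$ and that $\ell+1\leqslant b$. We must show that $sr\geqslant2^s-1$.

\paragraph{Supporting prices.}
For each coalition $S$ contained in some $A_j$, fix a feasible allocation $(f_S,g_S)$ with $g_S(a)\in Y_a$ that attains $w(S)$. For $p\in\R^\ell_+$ define
\[
\psi_a(p)=\sup_{x\geqslant0}\big(u_a(x)-p\cdot x\big)\in[0,\infty],\qquad
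\Phi_S(p)=\sum_{a\in S}\big(\psi_a(p)+p\cdot g_S(a)\big).
\]
The function $\Phi_S$ is convex. Taking $x=f_S(a)$ and using feasibility shows that
\begin{equation}\label{eq:weak}
\Phi_S(p)\geqslant w(S)\quad\text{for all }p\geqslant0 .
\end{equation}
Fix $\varepsilon>0$, and consider the convex sets $\Pi_S=\{p\geqslant0\mid\Phi_S(p)\leqslant w(S)+\varepsilon\}$.

\begin{lemma}\label{lem:colour}
For all coalitions $S_1\subset A_1,\ldots,S_{\ell+1}\subset A_{\ell+1}$, the sets $\Pi_{S_1},\ldots,\Pi_{S_{\ell+1}}$ have a common point.
\end{lemma}
\begin{proof}
Let $T=\bigcup_jS_j$. We have $v(T)=\sum_jv(S_j)$, and strategic equivalence preserves this identity. So $w(T)=\sum_jw(S_j)$. For $y\geqslant0$ let
\[
U(y)=\max\Big\{\sum_{a\in T}u_a(f(a))\ \Big|\ f(a)\geqslant0,\ \sum_{a\in T}f(a)\leqslant y\Big\}.
\]
This function is concave and nondecreasing. The vector $x=\sum_j\sum_{a\in S_j}g_{S_j}(a)$ is nonnegative, and $T$ can produce it from its menus. So $U(x)\leqslant w(T)$.

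By compactness and continuity of the utility functions, $U(x+\delta e)\to U(x)$ as $\delta\downarrow0$. Choose $x'=x+\delta e\gg0$ with $\delta>0$ and $U(x')\leqslant w(T)+\varepsilon$. At this interior point $U$ has a supergradient $p$, and $p\geqslant0$ because $U$ is nondecreasing. Then
\[
\sum_{a\in T}\psi_a(p)\leqslant\sup_{y\geqslant0}\big(U(y)-p\cdot y\big)=U(x')-p\cdot x' .
\]
Consequently
\[
\sum_j\Phi_{S_j}(p)\leqslant U(x')-p\cdot x'+p\cdot x\leqslant\sum_jw(S_j)+\varepsilon .
\]
Together with (\ref{eq:weak}), this gives $p\in\Pi_{S_j}$ for every $j$.
\end{proof}

\paragraph{Counting dimensions.}
For each $j\leqslant\ell+1$, let $L_j$ be the linear space of all vectors of the form
\[
\Big(\sum_{a\in S}\pi(a,g_S(a))\Big)_{\varnothing\neq S\subset A_j},
\]
where the $\pi(a,y)$, for $a\in A_j$ and $y\in Y_a$, are arbitrary real numbers. There are at most $sr$ such numbers, and $L_j$ does not depend on $\varepsilon$.

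By Lemma \ref{lem:colour} and the Colourful Helly Theorem, there are an index $j$ and a price vector $p$ with $p\in\Pi_S$ for all coalitions $S\subset A_j$. Put $\pi(a,y)=\psi_a(p)+p\cdot y$, which is finite because $p\in\Pi_{\{a\}}$. By (\ref{eq:weak}), the vector $(w(S))_{\varnothing\neq S\subset A_j}$ is within $\varepsilon$ of a point of $L_j$ in every coordinate.

Let $\varepsilon\to0$ along a sequence for which $j$ is constant. As $L_j$ is closed, it contains this vector. The space $L_j$ also contains every additive set function on $A_j$, as we see by taking $\pi(a,y)$ independent of $y$. By strategic equivalence it therefore contains $(v(S))_{\varnothing\neq S\subset A_j}$.

Thus $2^s-1$ numbers that are linearly independent over $\mathbb Q$ lie in the rational span of at most $sr$ real numbers. Hence $sr\geqslant2^s-1$.

\subsection{Proof of Theorem \ref{thm:helly}(b)}

Apply part (a) with $s=\lceil\log_2(n+2)\rceil$, which satisfies $2\leqslant s\leqslant n$, and with the menus $Y_a=\QQ_a\cup\{0\}$. Then $w_{\E,Y}=w_\E$ and $r=\ell+1$. If $\ell<\lfloor n/s\rfloor$, then $sr\leqslant n<2^s-1$, so both alternatives in part (a) fail. Hence $\ell\geqslant\lfloor n/s\rfloor$.

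\end{document}
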